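\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Span}{span}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\regret}{\mathsf{regret}}
\newcommand{\pure}{\mathsf{pure}}
\newcommand{\mix}{\mathsf{mix}}
\newcommand{\pl}{\mathsf{L}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\Sx}{\Sigma_{\boldsymbol{x}}}
\newcommand{\FS}{\mathcal{F}_S}

\begin{document}
\title{A rounding proof for the linear representation-learning game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Uzan and Weinberger that solves their representation-learning game in mixed strategies, for linear functions under the mean squared error. In suitable coordinates, the class of tasks is defined by a diagonal quadratic form. We scale its coefficients, round them to integers using one uniform random number, and retain the coordinates whose coefficient becomes zero. The matching lower bound follows because the trace of a projection equals its rank. This gives the minimax regret, a least favorable prior and an explicit minimax representation. The proof uses no minimax theorem, no variational characterization of eigenvalues and no convex geometry, and it also applies in infinite dimension.
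\end{abstract}

\section{Introduction}

Features often have to be compressed before anyone knows what will be predicted from them. Uzan and Weinberger \cite{UW} model this situation as a game. One player reduces a feature vector $\bs{x}\in\R^d$ to an $r$-dimensional \emph{representation}, and an adversary picks a prediction task from a known class. The first player pays the \emph{regret}, which is the increase in prediction loss caused by the compression.

The main theorem of \cite{UW} (Theorem 3 there) solves this game in mixed strategies when all functions are linear, the loss is the mean squared error (MSE), and the tasks form an ellipsoid. Its proof first computes the best response to an arbitrary prior on tasks, and then maximizes a sum of eigenvalues over all covariance matrices. The optimal representation is finally shown to exist by convex geometry. In this paper, we write down one strategy for each player and check both directly.

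\paragraph*{Theoretical contribution}
We prove all three parts of the theorem: the value of the game, the least favorable covariance, and the sparsely supported minimax representation (Section \ref{sec:linear}). The complete argument takes about a page (Appendix \ref{app:proofs}), and its most advanced tool is the singular value decomposition. Two formulas in the printed statement of the theorem are incorrect and disagree with its proof in \cite{UW}. We state them as that proof derives them, and show that the corrections are needed. We also cover the pure-strategy and Hilbert space theorems of \cite{UW}.

\paragraph*{Algorithmic contribution}
In \cite{UW}, the weights of the optimal mixture solve a linear program in $\binom{\ell}{r}$ variables, where $\ell\le d$ is an effective dimension. Our proof gives a formula for a solution. Once the singular value decomposition is known, the retained directions are drawn in $O(\ell)$ operations.

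\paragraph*{Related work}
Both ingredients are classical. The rounding is the systematic sampling of Madow \cite{Madow}, and the lower bound is a standard averaging argument from the theory of widths \cite{Pinkus}. Our contribution is to show that they suffice for the whole theorem. Appendix \ref{app:related} discusses these sources, randomized approximation of operators \cite{Novak}, and the closely related sampling of singular components in \cite{BCH,Liu}.

\section{Problem formulation}

Random objects are in boldface, $\pl(\cdot)$ denotes a probability law, $[k]:=\{1,\dots,k\}$, and $e_i$ is the $i$th standard basis vector. For a matrix $U$, we write $U_I$ for the submatrix of columns indexed by $I$.

\begin{defn}[The linear MSE setting \cite{UW}]\label{def:linear}
Fix integers $1\le r<d$ and positive definite $d\times d$ matrices $\Sx$ and $S$. The features $\bs{x}\in\R^d$ have mean zero and covariance $\Sx$. A task is a vector
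\[
f\in\FS:=\{f\in\R^d\colon f^\top S^{-1}f\le1\},
\]
and its response is $\bs{y}=f^\top\bs{x}+\bs{n}$, where $\E[\bs{n}\mid\bs{x}]=0$ and $\E[\bs{n}^2]<\infty$. A representation is a matrix $R\in\R^{d\times r}$, and
\[
\regret(R,f):=\min_{q\in\R^r}\E\big[(\bs{y}-q^\top R^\top\bs{x})^2\big]-\min_{w\in\R^d}\E\big[(\bs{y}-w^\top\bs{x})^2\big].
\]
\end{defn}

The minimax regrets in pure and in mixed strategies are
\[
\regret_\pure:=\inf_R\sup_{f\in\FS}\regret(R,f),\qquad
\regret_\mix:=\inf_{\pl(\bs{R})}\sup_{f\in\FS}\E[\regret(\bs{R},f)].
\]
A strategy attaining the infimum is a \emph{minimax representation}. The \emph{maximin regret} is the supremum of $\inf_R\E[\regret(R,\bs{f})]$ over priors $\pl(\bs{f})$ on $\FS$, and a prior attaining it is \emph{least favorable}. For independent $\bs{R}$ and $\bs{f}$,
\begin{equation}\label{eq:weak}
\inf_R\E[\regret(R,\bs{f})]\le\E[\regret(\bs{R},\bs{f})]\le\sup_{f\in\FS}\E[\regret(\bs{R},f)].
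\end{equation}
So the maximin regret is at most $\regret_\mix$. Equality will come out of the proof.

\section{The linear setting under MSE loss}\label{sec:linear}

Fix a singular value decomposition
\begin{equation}\label{eq:svd}
\Sx^{1/2}S^{1/2}=U\Lambda^{1/2}V^\top,\qquad\Lambda=\diag(\lambda_1,\dots,\lambda_d),\quad\lambda_1\ge\dots\ge\lambda_d>0.
\end{equation}
The columns $u_i$ of $U$ are eigenvectors of $\Sx^{1/2}S\Sx^{1/2}$, and the columns $v_i$ of $V$ are eigenvectors of $S^{1/2}\Sx S^{1/2}$. In both cases the eigenvalues are the $\lambda_i$. Put
\[
H_k:=\sum_{i=1}^k\frac1{\lambda_i},
\]
with the conventions $H_0=0$, $\lambda_{d+1}=0$ and $1/0=\infty$. We first record the result for pure strategies, on which the main theorem does not depend.

\begin{thm}[{\cite[Theorem 2]{UW}}]\label{thm:pure}
In the setting of Definition \ref{def:linear}, $\regret_\pure=\lambda_{r+1}$. The representation $R^*=\Sx^{-1/2}U_{[r]}$ is minimax, and $f^*=S^{1/2}v_{r+1}$ is a worst-case task for it.
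\end{thm}

The main theorem is the following. Our $\ell$ is denoted by $\ell^*$ in \cite{UW}.

\begin{thm}[{\cite[Theorem 3]{UW}}]\label{thm:mixed}
In the setting of Definition \ref{def:linear}, there exists $\ell\in\{r+1,\dots,d\}$ such that
\begin{equation}\label{eq:ell}
\frac{\ell-r}{\lambda_\ell}\le H_\ell\le\frac{\ell-r}{\lambda_{\ell+1}}.
\end{equation}
For every such $\ell$, the following hold.
\begin{itemize}
\item The maximin regret and $\regret_\mix$ are both equal to
\begin{equation}\label{eq:value}
t:=\frac{\ell-r}{H_\ell}.
\end{equation}
\item There is a zero-mean prior on $\FS$ with covariance
\begin{equation}\label{eq:cov}
\Sigma_{\bs{f}}^*:=\frac1{H_\ell}\,S^{1/2}V\diag(\lambda_1^{-1},\dots,\lambda_\ell^{-1},0,\dots,0)\,V^\top S^{1/2},
\end{equation}
and every such prior is least favorable.
\item There is a random $r$-element subset $\bs{I}$ of $[\ell]$, taking at most $\ell$ values, such that
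\begin{equation}\label{eq:marg}
\P[i\notin\bs{I}]=\frac t{\lambda_i}\qquad\text{for all }i\in[\ell].
\end{equation}
For every random $r$-element subset of $[\ell]$ satisfying \eqref{eq:marg}, the representation $\bs{R}^*=\Sx^{-1/2}U_{\bs{I}}$ is minimax.
\end{itemize}
\end{thm}

Both theorems are proved in Appendix \ref{app:proofs}. The idea for Theorem \ref{thm:mixed} is as follows. After a change of coordinates, a task is a vector $g$ with $\sum_ig_i^2/\lambda_i\le1$. A representation is a subspace of dimension at most $r$, and the regret is the squared distance from $g$ to it. The adversary can place variance $1/H_\ell$ on each of $\ell$ orthogonal directions. A subspace captures at most $r/H_\ell$ of the total, which leaves at least $t$.

The representation player starts from the constraint in the form $\sum_i(t/\lambda_i)g_i^2\le t$. The first $\ell$ coefficients lie in $[0,1]$ and sum to the integer $\ell-r$, and the others are at least $1$. An unbiased rounding of the first $\ell$ coefficients that preserves their sum turns exactly $r$ of them into zeros. If these $r$ coordinates are retained, then the rounded form bounds the regret from above, and its mean is at most $t$. Several comments are in order.

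\begin{enumerate}
\item \underline{Comparison of the proofs:} The proof in \cite{UW} applies Fan's variational principle to find the best response to each prior. It then optimizes the prior (Lemma 17 there) by an exchange argument for the eigenvalues, a second use of Fan's principle for the eigenvectors, and a unimodality argument for $\ell$. All of this is replaced by the single line \eqref{eq:lower}. On the representation side, the extreme points of a polytope and Carath\'eodory's theorem are replaced by the formula \eqref{eq:round}.

\item \underline{The linear system:} In \cite{UW}, the law of $\bs{I}$ is a nonnegative solution of $\overline Ap=\overline b$. Here $p$ is indexed by the $r$-element subsets of $[\ell]$, the columns of $\overline A$ are the indicators of their complements, and $b_i=t/\lambda_i$. Summing the equations shows that $p$ has total mass one, so this system is exactly \eqref{eq:marg}.

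\item \underline{The number of atoms:} The bound stated in \cite[Theorem 3]{UW} is $\ell+1$. The bound $\ell$ cannot be lowered when $r=1$ and $\lambda_\ell>t$. Indeed, in the coordinates above, any $\ell-1$ lines are orthogonal to some unit vector $w\in\Span(e_1,\dots,e_\ell)$. The task $g=\sqrt{\lambda_\ell}\,w$ is feasible and has regret $\lambda_\ell>t$ against each of them.

\item \underline{Corrections to the printed statement:} The statement of \cite[Theorem 3]{UW} has $V_{\bs{I}}$ in place of $U_{\bs{I}}$. Its proof uses $U$, and Example \ref{ex:UV} shows that $V$ can fail. The printed covariance also omits the factors $S^{1/2}$ in \eqref{eq:cov} and interchanges $V$ and $V^\top$. It therefore has trace one, which no prior on $\FS$ achieves when $S=I_d/2$. The proof in \cite{UW} computes the covariance of $S^{-1/2}\bs{f}$, and that computation agrees with \eqref{eq:cov}. Similarly, the worst-case task in \cite[Theorem 2]{UW} is printed with $u_{r+1}$ in place of $v_{r+1}$.
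\end{enumerate}

\begin{example}
Let $\Sx=I_5$, $S=\diag(1,\frac12,\frac13,\frac14,\frac16)$ and $r=2$. Then $\ell=4$ and $t=\frac15$, whereas $\regret_\pure=\frac13$. Formula \eqref{eq:round} retains the coordinates $\{1,2\}$, $\{1,3\}$ or $\{2,4\}$, with probabilities $\frac25,\frac25,\frac15$. The first four coordinates are thus dropped with probabilities $\frac15,\frac25,\frac35,\frac45$, as \eqref{eq:marg} requires.
\end{example}

\begin{example}\label{ex:UV}
Let $d=2$, $r=1$, and
\[
\Sx=\begin{pmatrix}1&0\\0&4\end{pmatrix},\qquad
S^{1/2}=\begin{pmatrix}2&1\\1&1\end{pmatrix},\qquad
M:=S^{1/2}\Sx S^{1/2}=\begin{pmatrix}8&6\\6&5\end{pmatrix}.
\]
Then $\ell=2$ and $t=1/\Tr M^{-1}=4/13$. Take $f=S^{1/2}e_2\in\FS$ and $h:=\Sx^{1/2}f=(1,2)^\top$. Under \eqref{eq:marg}, the representation $\Sx^{-1/2}V_{\bs{I}}$ has expected regret
\[
\sum_{i=1}^2\frac t{\lambda_i}(v_i^\top h)^2=t\,h^\top M^{-1}h=1>t,
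\]
so it is not minimax.
\end{example}

\section{Conclusion}

The linear representation-learning game is solved by a vector of random signs for the adversary and a randomly shifted rounding for the representation player. The rounding relies on the class of tasks being defined by a single quadratic form. It would be interesting to find equally explicit strategies for an intersection of ellipsoids that have no common principal axes.

\appendix
\bigskip
\noindent Appendix \ref{app:related} credits earlier work. Appendix \ref{app:proofs} proves Theorems \ref{thm:pure} and \ref{thm:mixed}, and Appendix \ref{app:hilbert} treats infinite dimension.

\section{Additional related work}\label{app:related}

No result mentioned in this appendix is assumed in the proofs.

\paragraph*{Widths and randomized approximation}
In the coordinates of Lemma \ref{lem:coord}, Theorem \ref{thm:pure} is the classical formula for the Kolmogorov width of an ellipsoid, and we give the usual proof. Averaging the squared distances from coordinate vectors to a subspace is the standard way to bound the Euclidean widths of an octahedron from below; see \cite{Pinkus} for both topics. The change of variables, and the use of random signs to realize a covariance matrix, already appear in \cite{UW}.

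Novak \cite{Novak} studied optimal linear randomized methods for operators between Hilbert spaces, and to our recollection an expression of the form \eqref{eq:value} appears there. We have not been able to consult that text, and claim no priority over it. Our comparison is with \cite{UW}, which contains the only earlier proof of the full Theorem \ref{thm:mixed} known to us.

\paragraph*{Sampling with prescribed marginals}
Formula \eqref{eq:round} is Madow's scheme \cite{Madow}, applied to the dropped coordinates. Its small support is known in survey sampling \cite{PQT}. Warmuth and Kuzmin \cite{WK} obtain mixtures of the same size by a greedy decomposition, and use them to randomize projections in online principal component analysis.

Barnes, Cameron and Howard \cite{BCH} apply systematic sampling to the singular components of a matrix, and match it with a lower bound based on the Eckart--Young--Mirsky theorem. Liu \cite{Liu} uses the same sampling to control second moments. These two works are close to ours in method. They concern \emph{unbiased} low-rank approximation, in which the retained components are rescaled, and so their optimal probabilities and values differ from those here.

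\section{The linear MSE setting: proofs}\label{app:proofs}

We begin with the change of coordinates. By \eqref{eq:svd}, we may define
\begin{equation}\label{eq:g}
g:=U^\top\Sx^{1/2}f=\Lambda^{1/2}V^\top S^{-1/2}f,\qquad\text{so that}\qquad f=S^{1/2}V\Lambda^{-1/2}g.
\end{equation}

\begin{lem}\label{lem:coord}
We have $f\in\FS$ if and only if $\sum_ig_i^2/\lambda_i\le1$. Moreover,
\[
\regret(R,f)=\|g-Pg\|^2=g^\top(I_d-P)g,
\]
where $P$ is the orthogonal projection onto the column space of $U^\top\Sx^{1/2}R$. In particular, the regret of $R=\Sx^{-1/2}U_I$ is $\sum_{i\notin I}g_i^2$.
\end{lem}

\begin{proof}
By \eqref{eq:g}, $f^\top S^{-1}f=g^\top\Lambda^{-1}g$. Since $\E[\bs{n}\bs{x}]=0$, every $w\in\R^d$ satisfies
\[
\E\big[(\bs{y}-w^\top\bs{x})^2\big]=\E[\bs{n}^2]+\|\Sx^{1/2}(f-w)\|^2=\E[\bs{n}^2]+\|g-U^\top\Sx^{1/2}w\|^2.
\]
The last term has minimum $0$ over all $w$, and minimum $\|g-Pg\|^2$ over $w=Rq$. For $R=\Sx^{-1/2}U_I$, the column space is $\Span(e_i\colon i\in I)$.
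\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pure}]
For any $R$, the projection $P$ has rank at most $r$, so it annihilates some unit vector $w\in\Span(e_1,\dots,e_{r+1})$. The task $g=\sqrt{\lambda_{r+1}}\,w$ is feasible and has regret $\lambda_{r+1}$. Conversely, the regret of $R^*$ is $\sum_{i>r}g_i^2\le\lambda_{r+1}\sum_ig_i^2/\lambda_i\le\lambda_{r+1}$. Equality holds at $g=\sqrt{\lambda_{r+1}}\,e_{r+1}$, which corresponds to $f^*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mixed}]
The right inequality in \eqref{eq:ell} holds at $d$, and fails at $r$ because $H_r>0$. At the first $\ell>r$ where it holds, we therefore have $H_{\ell-1}>(\ell-1-r)/\lambda_\ell$. Adding $1/\lambda_\ell$ gives the left inequality. Now fix any $\ell$ satisfying \eqref{eq:ell}. In terms of $t$, this condition reads
\begin{equation}\label{eq:threshold}
\lambda_{\ell+1}\le t\le\lambda_\ell.
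\end{equation}

\emph{\underline{The maximin problem:}} Let $\bs{g}=H_\ell^{-1/2}\sum_{i\le\ell}\bs{\epsilon}_ie_i$, where the $\bs{\epsilon}_i$ are independent uniform signs. Then $\sum_i\bs{g}_i^2/\lambda_i=1$, so this defines a zero-mean prior on $\FS$. It has
\[
\E[\bs{g}\bs{g}^\top]=\frac1{H_\ell}\sum_{i\le\ell}e_ie_i^\top,
\]
which by \eqref{eq:g} is equivalent to $\E[\bs{f}\bs{f}^\top]=\Sigma_{\bs{f}}^*$. For any prior with this second moment and any $R$, Lemma \ref{lem:coord} gives
\begin{equation}\label{eq:lower}
\E[\regret(R,\bs{f})]=\frac1{H_\ell}\sum_{i\le\ell}(1-P_{ii})\ge\frac{\ell-r}{H_\ell}=t,
\end{equation}
because the diagonal entries of $P$ are nonnegative and $\Tr P\le r$.

\emph{\underline{The minimax problem:}} Let $\bs{\theta}$ be uniform on $[0,1)$, and set
\begin{equation}\label{eq:round}
\bs{a}_i:=\lfloor\bs{\theta}+tH_i\rfloor-\lfloor\bs{\theta}+tH_{i-1}\rfloor\quad(i\in[\ell]),\qquad
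\bs{I}:=\{i\in[\ell]\colon\bs{a}_i=0\}.
\end{equation}
We check the three required properties of $\bs{I}$.
\begin{itemize}
\item \emph{Size.} By \eqref{eq:threshold}, $tH_i-tH_{i-1}=t/\lambda_i\in(0,1]$, so $\bs{a}_i\in\{0,1\}$. The sum of the $\bs{a}_i$ telescopes to $\lfloor\bs{\theta}+\ell-r\rfloor-\lfloor\bs{\theta}\rfloor=\ell-r$. Hence $|\bs{I}|=r$.
\item \emph{Marginals.} For real $s$, the variable $\lfloor\bs{\theta}+s\rfloor$ equals $\lfloor s\rfloor+1$ with probability $s-\lfloor s\rfloor$, and $\lfloor s\rfloor$ otherwise. Its mean is thus $s$, and so $\P[i\notin\bs{I}]=\E[\bs{a}_i]=t/\lambda_i$.
\item \emph{Support.} On $[0,1)$, each function $\theta\mapsto\lfloor\theta+tH_i\rfloor$ changes value at most once, and those with $i=0$ and $i=\ell$ are constant. So $\bs{I}$ changes at most $\ell-1$ times, and takes at most $\ell$ values.
\end{itemize}

Now let $\bs{I}$ be any random $r$-element subset of $[\ell]$ satisfying \eqref{eq:marg}. For $i>\ell$, \eqref{eq:threshold} gives $\P[i\notin\bs{I}]=1\le t/\lambda_i$. Hence, by Lemma \ref{lem:coord}, every $f\in\FS$ satisfies
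\begin{equation}\label{eq:upper}
\E[\regret(\bs{R}^*,f)]=\sum_i\P[i\notin\bs{I}]\,g_i^2\le t\sum_i\frac{g_i^2}{\lambda_i}\le t.
\end{equation}

By \eqref{eq:lower} the maximin regret is at least $t$, and by \eqref{eq:upper} we have $\regret_\mix\le t$. By \eqref{eq:weak}, both equal $t$, and the strategies above attain them.
\end{proof}

\section{The Hilbert space MSE setting}\label{app:hilbert}

The infinite-dimensional results \cite[Theorems 19 and 20]{UW} are obtained there by truncation and a limit, for noise independent of the features. The proof above gives them directly, and does not need independence.

Let $\{\phi_i\}_{i\ge1}$ be an orthonormal basis of $L_2(\pl(\bs{x}))$, and let $\lambda_1\ge\lambda_2\ge\dots$ be positive numbers tending to zero. A task is a function $f=\sum_ig_i\phi_i$ with $\sum_ig_i^2/\lambda_i\le1$. Its response is $\bs{y}=f(\bs{x})+\bs{n}$, where $\E[\bs{n}\mid\bs{x}]=0$ and $\E[\bs{n}^2]<\infty$. A representation is a tuple $R=(\psi_1,\dots,\psi_r)$ of functions in $L_2(\pl(\bs{x}))$, and
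\[
\regret(R,f):=\min_{q\in\R^r}\E\Big[\Big(\bs{y}-\sum_{j}q_j\psi_j(\bs{x})\Big)^2\Big]-\E[\bs{n}^2].
\]

\begin{thm}
In this setting, $\regret_\pure=\lambda_{r+1}$, with minimax representation $(\phi_1,\dots,\phi_r)$ and worst-case task $\sqrt{\lambda_{r+1}}\,\phi_{r+1}$. Some finite $\ell>r$ satisfies \eqref{eq:ell}, and for every such $\ell$ we have $\regret_\mix=(\ell-r)/H_\ell$. The prior $H_\ell^{-1/2}\sum_{i\le\ell}\bs{\epsilon}_i\phi_i$ is least favorable, and $(\phi_i)_{i\in\bs{I}}$ is minimax for $\bs{I}$ as in Theorem \ref{thm:mixed}.
\end{thm}

\begin{proof}
Identify each function with its coefficient sequence. The noise is orthogonal to every square-integrable function of $\bs{x}$, so $\regret(R,f)=\|g-Pg\|^2$, where $P$ is the orthogonal projection onto $\Span(\psi_1,\dots,\psi_r)$. This replaces Lemma \ref{lem:coord}, and again $P_{ii}\ge0$ and $\Tr P\le r$.

The only other use of $d<\infty$ in Appendix \ref{app:proofs} was to ensure that the right inequality in \eqref{eq:ell} holds for some $\ell>r$. By monotonicity,
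\[
H_\ell\le H_{r+1}+\frac{\ell-r-1}{\lambda_{\ell+1}}.
\]
So that inequality holds as soon as $1/\lambda_{\ell+1}\ge H_{r+1}$, which is the case for all large $\ell$. The rest of both proofs is unchanged.
\end{proof}

\end{document}
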